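\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mx}{\mathtt{x}}
\newcommand{\my}{\mathtt{y}}
\newcommand{\mc}{\mathtt{c}}
\newcommand{\ma}{\mathtt{a}}
\newcommand{\mb}{\mathtt{b}}
\newcommand{\mg}{\mathtt{g}}
\newcommand{\mh}{\mathtt{h}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\BP}{\mathrm{BP}}

\begin{document}
\title{The Largest Velocity of the Decoding Wave\\ for Spatially Coupled Codes Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the wave that carries belief propagation decoding along a spatially coupled Low-Density Parity-Check code, and ask how fast the choice of degree distributions can make it. We work with density evolution in the continuum limit, with a uniform window. Let $\delta$ be the gap to capacity and $D$ the largest variable degree. On every Binary Memoryless Symmetric channel with capacity in $(0,1)$, we prove that the velocity is $O(\delta D/\ln^2\frac1{\delta D})$ when $\delta D$ is small. On the erasure channel this order is optimal, and we find the exact constant as $\delta D\to0$, provided $D$ exceeds by a fixed factor the logarithmic minimum needed for the wave to move. With unrestricted degrees, the velocity at an erasure probability $\eps$ above the uncoupled threshold $\eps_\BP$ is at most $\eps_\BP/\eps$. Suitable capacity-approaching ensembles attain this value in the limit.
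\end{abstract}

\section{Introduction}
Spatially coupled Low-Density Parity-Check (LDPC) codes reach the capacity of Binary Memoryless Symmetric (BMS) channels with Belief Propagation (BP) decoding \cite{KRU13,KYMP}. Above the BP threshold of the underlying ensemble, the solution of Density Evolution (DE) forms a {\it decoding wave} that starts at the boundary and sweeps the chain. The number of iterations spent on a long chain is inversely proportional to its velocity $v$.

For the Binary Erasure Channel (BEC), traveling waves are constructed in \cite{KRU15}, and the velocity of a given ensemble is bounded in \cite{KRU15,AST}. El-Khatib and Macris \cite{EM,EM2} assume a solitonic profile and obtain a formula for $v$ on BMS channels, as an energy gap divided by an integral over the profile. They suggest using it, and its approximations, to design degree distributions that maximize $v$. Numerical work shows that irregular degrees \cite{AST,Setal} and non-uniform windows \cite{SA} can increase the velocity. To our knowledge, the limit of what degree distributions can achieve has not been determined.

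In this work we study that limit close to capacity, for a uniform window in the continuum limit. Let $\delta$ be the gap to capacity and $D$ the largest variable degree. For small $\delta D$ we show, on any BMS channel with capacity in $(0,1)$, that the wave needs
\[
\frac1v=\Omega\Big(\frac{1}{\delta D}\ln^2\frac1{\delta D}\Big)
\]
iterations to advance by one window. The check degrees and the number of BP fixed points are arbitrary, and no soliton is assumed.

On the BEC we find the sharp constant in this bound as $\delta D\to0$. We construct ensembles that attain it whenever $D$ exceeds by a fixed factor the minimum, of order $\ln(1/\delta)$, below which no wave moves. They have a single nontrivial stable fixed point, so they belong to the class considered in \cite{EM}. We also show that on the BEC, with unrestricted $D$, the velocity need not vanish as capacity is approached.

The closest results on degrees concern the two extremes. Reliable decoding requires average degrees of order at least $\ln(1/\delta)$ \cite{SU}. Decoding by BP without coupling, which is the case $v=\infty$, requires $D=\Omega(1/\delta)$; this was recently proved on BMS channels by Kudekar and Urbanke \cite{KU}. Our bound implies the latter statement and covers the range between the two.

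The bound rests on the variation of the potential along a translation of the profile, which is also the starting point of \cite{EM} (see also \cite{KRU15,KYMP}). We use it without linearizing in $v$. The new step is to show that an ensemble close to capacity must have a {\it steep} front, at a level set by $D$. The construction modifies the right-regular sequence of Shokrollahi \cite{Sho} by keeping an initial block of degrees and one large degree. Distributions of this shape are used in \cite{SB} for uncoupled decoding. Here we choose the parameters so that uncoupled decoding fails.

Section \ref{sec:setup} fixes the notation and collects the identities we need. Section \ref{sec:main} states the results and derives the upper bound on $v$. Section \ref{sec:appl} gives the constructions.

\section{Potential and coupled system}\label{sec:setup}
We use the setting of \cite{EM} and \cite{KYMP}. The tools of this section are known in closely related forms, and we prove the versions we need.

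\subsection{Preliminaries}
A {\it density} $\mx$ is a symmetric probability measure for a log-likelihood $\alpha\in\bar{\mathbb R}$. The Dirac masses at $0$ and $\infty$ are $\Delta_0$ and $\Delta_\infty$, the entropy functional is $H$, and the variable and check convolutions are $\varoast$ and $\boxast$. We write $\mx\preceq\mx'$ if $\mx'$ is degraded with respect to $\mx$. Convolutions and mixtures preserve this order. For $k\ge1$ put
\[
e_k(\mx)=\int\dd\mx(\alpha)\,\big(1-\tanh^{2k}(\alpha/2)\big),\qquad \omega_k=\frac1{2k(2k-1)\ln2},
\]
so that $\sum_k\omega_k=1$. The linear functionals $e_k$ determine the density. They increase with $k$ and under degradation, and they equal $1$ only at $\Delta_0$. For an erasure density they all equal the erasure probability. The densities form a compact space on which $e_k,H,\varoast,\boxast$ are continuous, and \cite{KYMP,RU}
\begin{equation}\label{eq:mom}
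1-e_k(\mx\boxast\my)=(1-e_k(\mx))(1-e_k(\my)),\qquad H(\mx\varoast\my)=\sum_k\omega_ke_k(\mx)e_k(\my).
\end{equation}
In particular $H\ge e_1$. We also use the following inequalities (see \cite[Sec.~3]{KU}):
\begin{equation}\label{eq:comb}
e_1(\mx)e_1(\my)\le e_1(\mx\varoast\my)\le e_1(\mx)-e_1(\mx)^2(1-e_1(\my)),\qquad e_1(\my^{\varoast i})\le e_1(\my)^{i/2}.
\end{equation}
Indeed, two binary symmetric channels with $e_1=1-p$ and $e_1=1-q$ combine to $e_1=(1-p)(1-q)/(1-pq)$. Averaging, with Jensen's inequality, gives the first two bounds. The last holds because the Bhattacharyya parameter is multiplicative under $\varoast$ and lies between $e_1$ and $\sqrt{e_1}$.

\subsection{Single system}
Fix a channel $\mc$ with $\mh=H(\mc)\in(0,1)$, and put $\eps=e_1(\mc)\in(0,\mh]$. On the BEC, $\eps=\mh$ is the erasure probability. An ensemble has edge-perspective polynomials $\lambda,\rho$ and node-perspective polynomials $L,R$, with all degrees at least two. Its average degrees are $\ell=L'(1)$ and $r=R'(1)$. For $\delta>0$ we call it a {\it $(\delta,D)$-ensemble} if its variable degrees are at most $D$ and its design rate $1-\ell/r$ is at least $1-\mh-\delta$.

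The DE map is $\T\mx=\mc\varoast\lambda^\varoast(\rho^\boxast(\mx))$. Let
\[
u(x)=\rho(1-x),\qquad f(x)=1-u(x),\qquad F(x)=\int_x^1u(\xi)\,\dd\xi=\frac{R(1-x)}r .
\]
By \eqref{eq:mom}, the single-system potential of \cite{EM,KYMP} reads
\[
W(\mx)=\sum_k\omega_k\int_0^{e_k(\mx)}\xi f'(\xi)\,\dd\xi-\frac1\ell H\big(\mc\varoast L^\varoast(\rho^\boxast(\mx))\big).
\]
We have $W(\Delta_0)=1/r-\mh/\ell$. The derivative of $W$ at $\mx$ in the direction $\mx'-\mx$ is
\begin{equation}\label{eq:der}
\sum_k\omega_kf'(e_k(\mx))\,e_k(\mx-\T\mx)\,e_k(\mx'-\mx).
\end{equation}
On the segment from $\T^t\Delta_0$ to $\T^{t+1}\Delta_0$ we have $\T\mx\preceq\mx$. Hence $W(\T^t\Delta_0)\le W(\Delta_0)$ for all $t$.

Put $\my=\rho^\boxast(\mx)$. By \eqref{eq:mom}, $H(\mc\varoast\my^{\varoast i})-H(\mc\varoast\my^{\varoast(i+1)})=\sum_k\omega_ke_k(\mc\varoast\my^{\varoast i})u(e_k(\mx))$. Summing over $i$ and using $\int_x^1\xi f'(\xi)\dd\xi=xu(x)+F(x)$ gives
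\begin{equation}\label{eq:tel}
W(\Delta_0)-W(\mx)=\sum_k\omega_k\Big\{F(e_k(\mx))+u(e_k(\mx))\,e_k(\mx-\ma)\Big\},\qquad
\ma=\sum_j\frac{\lambda_j}j\sum_{i=0}^{j-1}\mc\varoast\my^{\varoast i}\preceq\mc .
\end{equation}
In particular $W(\mc)<W(\Delta_0)$, so a minimizer $\mx$ of $W$ is not $\Delta_0$ and has $f'(e_k(\mx))>0$ for all $k$. Taking $\mx'=\T\mx$ in \eqref{eq:der} then shows that {\it every minimizer of $W$ is a fixed point of $\T$} (compare \cite{KYMP} and \cite[Lemma~1]{KU}).

\subsection{Coupled system in the continuum limit}
Space is measured in units of the window size $w$. Let $\mc(s)=\mc$ for $s\ge0$ and $\mc(s)=\Delta_\infty$ for $s<0$. The coupled recursion is
\begin{equation}\label{eq:DE}
\bar\my_t(s)=\int_s^{s+1}\rho^\boxast(\mx_t(z))\,\dd z,\qquad \mg_t(s)=\mc(s)\varoast\lambda^\varoast(\bar\my_t(s)),\qquad \mx_{t+1}(z)=\int_{z-1}^z\mg_t(s)\,\dd s,
\end{equation}
with $\mx_0(z)=\Delta_0$ for $z\ge0$ and $\mx_0(z)=\Delta_\infty$ for $z<0$. By induction, $\mx_t(z)$ and $\mg_t(z)$ are nondecreasing in $z$ and nonincreasing in $t$. We define the {\it velocity} as
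\[
v=\sup\{\nu\ge0:\ H(\mx_t(\nu t))\to0\text{ as }t\to\infty\}.
\]
Whenever the soliton postulated in \cite{EM} appears, this is its velocity. For finite $w$, comparing monotone sums with integrals places the $t$-th iterate at position $j$ between $\mx_t((j-t)/w)$ and $\mx_t((j+t)/w)$. The normalized velocity of the discrete system is therefore within $1/w$ of $v$.

\begin{lemma}\label{lem:shift}
Let the profile $\mx(\cdot)$ be Lipschitz in total variation, equal to $\Delta_\infty$ for $z\le0$ and to $\mb$ for large $z$. Let $\bar\my,\mg,\mx^+$ be obtained from it by one step of \eqref{eq:DE}. Then
\[
\sum_k\omega_k\int_{\mathbb R}e_k\big(\mx(z)-\mx^+(z)\big)\,\dd f\big(e_k(\mx(z))\big)=W(\mb)+\frac1\ell H\big(\mc\varoast L^\varoast(\bar\my(0))\big).
\]
\end{lemma}
\begin{IEEEproof}
The terms with $\mx$ give the first part of $W(\mb)$. By Fubini's theorem and \eqref{eq:mom}, the terms with $\mx^+$ sum to $-\int_0^\infty H(\mg(s)\varoast\bar\my'(s))\,\dd s$. The integrand is the derivative of $H(\mc\varoast L^\varoast(\bar\my(s)))/\ell$.
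\end{IEEEproof}

\begin{lemma}\label{lem:pos}
If $v>0$, then $W(\mx)\ge0$ for every density $\mx$.
\end{lemma}
\begin{IEEEproof}
Let $\mb$ minimize $W$, and start \eqref{eq:DE} with $\mb$ in place of $\Delta_0$. Since $\T\mb=\mb$, the iterates are monotone in $z$ and $t$ as above, and equal $\mb$ for large $z$. The left side in Lemma \ref{lem:shift} is thus nonnegative for each of them. They lie below $\mx_t$, so they tend to $\Delta_\infty$ at every fixed $z$, and the last term in the lemma tends to zero. Hence $W(\mb)\ge0$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}
\subsection{The Largest Velocity}
Throughout we write
\[
n=\ln\frac1\delta,\qquad m=\ln\frac1{\delta D},\qquad S=\ln\frac1{1-\eps},\qquad \sigma=\frac{Sm}n,\qquad \phi(\sigma)=\Big(\frac{\sinh(\sigma/2)}{\sigma/2}\Big)^2 .
\]

\begin{theorem}[BMS channels]\label{thm:bms}
For every channel $\mc$ with $0<\mh<1$ there is $c_0>0$ such that every $(\delta,D)$-ensemble with $\delta D\le c_0$ satisfies
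\[
v\le\frac{31}{\mh\,\eps^2(1-\eps)}\cdot\frac{\delta D}{\ln^2\frac1{\delta D}} .
\]
\end{theorem}

\begin{theorem}[Sharp constant on the BEC]\label{thm:bec}
Fix $0<\eps<1$ and $\eta>0$. Let $V(\delta,D)$ be the supremum of $v$ over all $(\delta,D)$-ensembles on the BEC($\eps$), and let $\delta D\to0$. If $D\le(1-\eta)\eps n/S$, then eventually $V(\delta,D)=0$. If $D\ge(1+\eta)\eps n/S$, then
\begin{equation}\label{eq:main}
V(\delta,D)=\frac{2+o(1)}{\eps(1-\eps)\phi(\sigma)}\cdot\frac{\delta D}{\ln^2\frac1{\delta D}} .
\end{equation}
This value is attained asymptotically by check-regular ensembles with a single nontrivial stable fixed point.
\end{theorem}

The factor $\phi(\sigma)$ lies between $1$ and $\phi(S)$. At $\eps=1/2$, for example, the constant in \eqref{eq:main} is between $7.68$ and $8$. The third result describes what happens when $D$ is free.

\begin{theorem}[Unrestricted degrees]\label{thm:free}
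Let $0<\vartheta<1$.

(a) If uncoupled DE on the channel $\vartheta\mc+(1-\vartheta)\Delta_\infty$ has a fixed point other than $\Delta_\infty$, then $v\le\vartheta$ on $\mc$. In particular, $v\le\eps_\BP/\eps$ on the BEC($\eps$) when $\eps$ exceeds the uncoupled BP threshold $\eps_\BP$.

(b) For every $0<\eps<1$ there is a sequence of ensembles, each with a single nontrivial stable fixed point on the BEC($\eps$), whose design rates tend to $1-\eps$ while $\eps_\BP/\eps\to\vartheta$ and $v\to\vartheta$.
\end{theorem}

\subsection{Derivation of the Upper Bounds}
We prove Theorem \ref{thm:bms} and the upper bounds of Theorem \ref{thm:bec} together. It suffices to treat an arbitrary sequence of $(\delta,D)$-ensembles with $v>0$ and $m\to\infty$. Asymptotic notation refers to this sequence and is uniform in time and position. The symbols $\gtrsim$ and $\asymp$ hide positive constants that do not vary along it.

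For a general channel we keep only the term $k=1$ of a sum of nonnegative terms, and set $\omega=\omega_1$. On the BEC the $e_k$ coincide, so we keep the whole sum and set $\omega=1$. Put $E=\delta/(\omega\mh r)$. Lemma \ref{lem:pos} and $\ell/r\le\mh+\delta$ give
\begin{equation}\label{eq:budget}
0\le W(\Delta_0)<\omega E,\qquad D\ge\ell\ge\mh r .
\end{equation}

\medskip\noindent{\it Step 1: the check nodes.}
Write $x=1-e^{-s}$ and $\psi(s)=-\ln R(e^{-s})$. The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=r$. Moreover
\begin{equation}\label{eq:uF}
u(x)=e^s\psi'(s)F(x).
\end{equation}
Lemma \ref{lem:pos} and \eqref{eq:tel} at $\mx=\mc$ give $F(\eps)\le E$. Therefore $rS\ge\psi(S)\ge n-O(1)$, which is the bound of \cite{SU}. By \eqref{eq:budget}, $D\ge(1-o(1))\mh n/S$. This proves the first assertion of Theorem \ref{thm:bec} and shows that $D\gtrsim m$.

By \eqref{eq:uF}, $u(\eps)=O(\delta)=O(e^{-m}/D)$. We may thus define $x_0=1-e^{-s_0}\in(0,\eps)$ and three related quantities by
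\[
u(x_0)=\frac1{mD},\qquad \kappa=\psi'(s_0),\qquad \sigma_0=S-s_0,\qquad d=\eps-x_0\asymp\sigma_0 .
\]
Again by \eqref{eq:uF}, $\psi(s_0)\le\ln(mD)+S$. Concavity yields
\[
\kappa\sigma_0\ge\psi(S)-\psi(s_0)\ge(1-o(1))m,\qquad \sigma_0\ge S\Big(1-\frac{\psi(s_0)}{\psi(S)}\Big)\ge(1-o(1))\sigma .
\]
Since $e^{s_0}d^2=(1-\eps)\sigma_0^2\phi(\sigma_0)$ and $\phi$ is increasing, we obtain
\begin{equation}\label{eq:check}
\kappa d\gtrsim m,\qquad rd\gtrsim m,\qquad r\kappa e^{s_0}d^2\ge(1-o(1))(1-\eps)m^2\phi(\sigma).
\end{equation}
For $x\le x_0$ we have $\psi'(s)\ge\kappa$, so
\begin{equation}\label{eq:growth}
F(x)\ge F(x_0)e^{\kappa(s_0-s)},\qquad u(x)\ge u(x_0)e^{(\kappa-1)(s_0-s)} .
\end{equation}
Finally, $R'^2\le2RR''$ by Cauchy--Schwarz, because $j^2\le2j(j-1)$ for $j\ge2$. This says that $u^2/F$ is nonincreasing in $x$.

\medskip\noindent{\it Step 2: the variable nodes.}
We use $W\ge0$ to bound $\gamma(p)=\eps-\eps\lambda(1-p)$ for $p$ of order $1/D$. Let $P=\sqrt m/D=o(1)$, and define $\xi<x_0$ by $u(\xi)=P$. By \eqref{eq:growth} and \eqref{eq:check},
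\[
x_0-\xi=O\Big(\frac{\ln m}\kappa\Big)=o(d),\qquad \frac EP=o(d).
\]
Apply \eqref{eq:tel} to $\mx=(\xi/\eps)\mc+(1-\xi/\eps)\Delta_\infty$. Here $e_1(\mx)=\xi$, and for all $k$ we have $u(e_k(\mx))\le P$ and $e_k(\mx-\ma)\ge-(\eps-\xi)/\eps$. Lemma \ref{lem:pos} then gives
\[
\omega P\,(\xi-e_1(\ma))-(1-\omega)P\,\frac{\eps-\xi}\eps\le\omega E,
\qquad\text{so}\qquad
\eps-e_1(\ma)\le\Big(1+\frac{1-\omega}{\omega\eps}+o(1)\Big)d .
\]
On the other hand $e_1(\my)=1-P$, so \eqref{eq:comb} gives
\[
\eps-e_1(\ma)\ge\eps^2\sum_j\lambda_j\pi_j,\qquad \pi_j=\frac1j\sum_{i=0}^{j-1}\big(1-e^{-iP/2}\big).
\]
On the BEC, $e_1(\mc\varoast\my^{\varoast i})=\eps(1-P)^i$, and the factor $\eps^2$ improves to $\eps$. Hence $\eps\sum_j\lambda_j\pi_j\le(1+o(1))\Lambda d$, where $\Lambda=1/(\omega\eps^2)$ in general and $\Lambda=1$ on the BEC.

For fixed $B>0$, uniformly in $2\le j\le D$ and $0\le p\le B/D$, we have
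\[
1-(1-p)^{j-1}\le\big(1-e^{-Dp}+o(1)\big)\pi_j .
\]
If $jP>m^{1/4}$, this holds because $1-\pi_j\le3/(jP)=o(1)$. Otherwise concavity gives $\pi_j\ge\frac12(1-e^{-(j-1)P/2})\gtrsim(j-1)m^{1/4}/D$, while the left side is at most $(j-1)B/D$. Summing over $j$, we get $\gamma(p)\le\Lambda d\,(1-e^{-Dp}+o(1))$.

We now choose three parameters.
\begin{itemize}
\item On the BEC, take $D'=D$, any fixed $\beta_1\in(0,1)$, and $B$ such that $1-e^{-B}>\beta_1$.
\item On a general channel, take $D'=2\Lambda D$, $\beta_1=1/2$ and $B=1$.
\end{itemize}
Since $q/2\le1-e^{-q}$ on $[0,1]$, in both cases
\begin{equation}\label{eq:gamma}
d-\gamma(p)\ge d\,\big(e^{-D'p}-o(1)\big)\qquad(0\le p\le B/D').
\end{equation}
Fix also $\beta_2\in(\beta_1,1-e^{-B})$, and put $\beta(x)=D'F(x)/d$.

\medskip\noindent{\it Step 3: the front is steep at all times.}
Let $X_t=e_1(\mx_t)$, $G_t=e_1(\mg_t)$, $U_t=u(X_t)$ and $\bar U_t(s)=\int_s^{s+1}U_t$. By \eqref{eq:comb}, $G_t(s)\ge\eps-\gamma(\bar U_t(s))$ for $s\ge0$. By \eqref{eq:gamma}, $\gamma(u(x_0))<d$, so induction gives $X_t(+\infty)>x_0$. For $t\ge1$ and $0<x\le x_0$, let $\zeta_t(x)$ be the first position at which $X_t=x$.

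We use monotonicity first in space and then in time. For almost every $z\in(0,\zeta_t(x_0))$,
\begin{equation}\label{eq:slope}
X_t'(z)=G_{t-1}(z)-G_{t-1}(z-1)\ge G_{t-1}(z)-X_t(z)\ge d-\gamma(\bar U_t(z)).
\end{equation}
Since $X_t'\ge0$ and $U_t\ge-\bar U_t'\ge0$, this implies $U_tX_t'\ge-(d-\gamma(\bar U_t))_+\bar U_t'$. Integrate from $z$ to $\zeta_t(x_0)$, where $\bar U_t\le1/(mD)$:
\[
F(X_t(z))\ge\int_0^{\bar U_t(z)}(d-\gamma(p))_+\,\dd p-\frac d{mD}.
\]
By \eqref{eq:gamma}, $\beta(X_t(z))\ge1-\exp(-\min\{B,D'\bar U_t(z)\})-o(1)$. If the left side is at most $\beta_2$, then $D'\bar U_t(z)<B$. Substituting back into \eqref{eq:gamma} and \eqref{eq:slope}, we conclude that almost everywhere on $(0,\zeta_t(x_0))$
\begin{equation}\label{eq:steep}
\beta(X_t)\le\beta_2\quad\Longrightarrow\quad X_t'\ge d\,\big(1-\beta(X_t)-o(1)\big).
\end{equation}

\medskip\noindent{\it Step 4: a steep front moves slowly.}
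Let $q_t(x)=x-X_{t+1}(\zeta_t(x))\ge0$ be the progress of one iteration at level $x$. Apply Lemma \ref{lem:shift} to $\mx_t$. All terms on the left are nonnegative, $W(\T^t\Delta_0)\le W(\Delta_0)<\omega E$, and the boundary term vanishes as $t\to\infty$. So, from some time $t_0$ on (which depends on the ensemble),
\begin{equation}\label{eq:area}
\int_0^{x_0}q_t(x)\,|u'(x)|\,\dd x\le E .
\end{equation}

We first check that one iteration changes $\beta$ very little. Fix $x\le x_0$ and put $x'=x-q_t(x)$. By monotonicity, $q_t(y)\ge y-x'$ for $x'<y\le x$. Using \eqref{eq:area} and the monotonicity of $u^2/F$,
\[
E\ge\int_{x'}^x(u(y)-u(x))\,\dd y\ge\int_{x'}^xu(y)\Big(1-\sqrt{F(x)/F(y)}\Big)\dd y=\Big(\sqrt{F(x')}-\sqrt{F(x)}\Big)^2 .
\]
Now $ED'/d=O(\delta D/(rd))=o(1)$. Hence $\beta(x)\le\beta_1$ implies $\beta(x')\le\beta(x)+o(1)\le\beta_2$.

Between $\zeta_t(x)$ and $\zeta_{t+1}(x)$ the function $X_{t+1}$ rises from $x'$ to $x$. If $\beta(x)\le\beta_1$, its slope there is at least $d(\beta_1-\beta(x))$ by \eqref{eq:steep}. Thus
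\[
q_t(x)\ge d\,(\beta_1-\beta(x))_+\big(\zeta_{t+1}(x)-\zeta_t(x)\big).
\]
Insert this in \eqref{eq:area} and sum over $t$. Since $e_1\le H$, we have $\liminf_t\zeta_t(x)/t\ge v$. Fatou's lemma gives
\[
vJ\le E,\qquad J=d\int_0^{x_0}(\beta_1-\beta(x))_+|u'(x)|\,\dd x .
\]

It remains to estimate $J$. By \eqref{eq:budget}, $\beta(0)=D'/(rd)\ge\mh/\eps\ge1$. By \eqref{eq:uF}, $\beta(x_0)\asymp1/(m\kappa d)=o(1)$. In the range $\beta(x_0)\le\beta(x)\le\beta_1$, \eqref{eq:growth} gives $s_0-s=O(\ln(m\kappa)/\kappa)=o(1)$, and then \eqref{eq:uF} gives $u\ge(1-o(1))e^{s_0}\kappa d\,\beta/D'$. Integrating by parts and using $\kappa d\gtrsim m$,
\[
J\ge d\int_{\beta(x_0)}^{\beta_1}u\,\dd\beta-\frac d{mD}\ge(1-o(1))\frac{\beta_1^2\,\kappa e^{s_0}d^2}{2D'} .
\]
With \eqref{eq:check} we arrive at
\[
v\le\frac{(2+o(1))\,\delta D'}{\beta_1^2\,\omega\mh(1-\eps)\,m^2\phi(\sigma)} .
\]
On the BEC, letting $\beta_1\to1$ gives the upper bound in \eqref{eq:main}. For a general channel, $\phi\ge1$ and $16/\omega_1^2<31$ give Theorem \ref{thm:bms}.\hfill$\blacksquare$

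\section{Applications to Code Design}\label{sec:appl}
We now prove the lower bound in \eqref{eq:main}, and then Theorem \ref{thm:free}. In the first two subsections the channel is the BEC, $m\to\infty$ and $D\ge(1+\eta)\eps n/S$. The letter $C$ denotes constants that depend only on $\eps$ and $\eta$.

\subsection{An Optimal Ensemble}\label{sec:ens}
We design for a slightly noisier channel $\eps'$ and give all checks degree $r$, where
\[
\eps'=\eps+\frac\delta m,\qquad r=\Big\lceil\frac{n+\ln m}S\Big\rceil,\qquad a=\frac1{r-1}.
\]
Then $f^{-1}(y)=1-(1-y)^a=\sum_{k\ge1}c_ky^k$, with
\[
c_k=\frac{a\Pi_k}k,\qquad \Pi_k=\prod_{1\le j<k}\Big(1-\frac aj\Big)=e^{-a(\ln k+O(1))}.
\]
Telescoping gives $\sum_{j\ge k}c_j=\Pi_k$ and $\sum_{j\ge k}c_j/(j+1)=\Pi_k/(rk)$.

For an integer $1\le K\le D-2$ and $\theta\in[0,1]$, remove the tail $\tau(y)=\theta c_Ky^K+\sum_{k>K}c_ky^k$ from this series and add one term of top degree:
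\begin{equation}\label{eq:g}
g(y)=\eps'\lambda(y)=b(y)+Ay^{D-1},\qquad b=f^{-1}-\tau,\qquad A=\tau(1)-(1-\eps').
\end{equation}
Thus $g(1)=\eps'$, and $0\le b'\le aK$ on $[0,1]$. Since $\Pi_{K+1}\le\tau(1)\le\Pi_K$,
\begin{equation}\label{eq:A}
\ln\frac{\tau(1)}{1-\eps'}=a\Big(m+\ln\frac{mD}K+O(1)\Big).
\end{equation}
So $rA\asymp m+\ln(D/K)$. In particular $A>0$, and $\lambda$ is a degree distribution. The potential at channel $\eps'$ and erasure probability $x$ is
\[
W(x)=\int_0^{f(x)}\big(\tau(y)-Ay^{D-1}\big)\dd y,\qquad W(1)=\frac1r-\frac{\eps'}\ell .
\]

\medskip\noindent{\it The rate.}
The design rate equals $1-\eps-\delta$ exactly when
\begin{equation}\label{eq:rate}
W(1)=\frac{\delta-\delta/m}{(\eps+\delta)r}\sim\frac\delta{\eps r}.
\end{equation}
The tails $\tau$ form a continuous path from $(K,\theta)=(1,1)$ to $(D-2,0)$. At its start $\ell=D>(\eps+\delta)r$, so $W(1)$ exceeds the value \eqref{eq:rate}. At its end $W(1)\le1/(r(D-1))-A/D<0$. We fix a point of the path at which \eqref{eq:rate} holds. This is our $(\delta,D)$-ensemble.

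At that point $1/(rK)\asymp\int_0^1\tau=A/D+W(1)\sim A/D$. Hence $D/K\asymp m+\ln(D/K)$, which forces $D/K\asymp m$. Put $\mu=(mD)^{-a}$, so that $\ln(\mu/(1-\eps'))=a(m+O(1))$. From \eqref{eq:A} and $am\sim\sigma$ we get
\begin{equation}\label{eq:par}
K\asymp\frac Dm,\qquad A\sim(1-\eps)(e^\sigma-1)\asymp\frac mr,\qquad \mu\sim(1-\eps)e^\sigma .
\end{equation}

\medskip\noindent{\it The fixed points.}
For a channel $\tilde\eps\in\{\eps,\eps'\}$, the nonzero fixed points correspond to the zeros $y=f(x)\in(0,1]$ of $\chi=(\tilde\eps/\eps')g-f^{-1}$. All Taylor coefficients of $\chi$ are nonpositive, except that of $y^{D-1}$. The coefficient of $y^{K+1}$ is negative, and $K+1<D-1$. So $y^{1-D}\chi(y)$ is strictly concave in $\ln y$, and it is negative near $0$ and at $1$. Since $g'(1)\le aK+AD=O(mD/r)$,
\[
\chi\Big(1-\frac1{mD}\Big)\ge\mu-(1-\eps')-\frac\delta m-\frac Cr>0 .
\]
There are thus exactly two nonzero fixed points, an unstable one $x_u$ and a stable one $x_\BP>x_u$. From now on these symbols refer to the channel $\eps'$.

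We have $u(x_\BP)<1/(mD)$, so $\eps'-x_\BP\le g'(1)/(mD)=O(1/r)$. Consequently
\[
0\le W(1)-W(x_\BP)\le\int_{x_\BP}^1(x-x_\BP)f'(x)\,\dd x=\frac{(1-x_\BP)^r}r=O\Big(\frac\delta{mr}\Big).
\]
The energy gap is therefore
\begin{equation}\label{eq:gap}
\Delta E=W(x_\BP)\sim\frac\delta{\eps r}.
\end{equation}

\subsection{Its Velocity on the BEC}
For a nondecreasing erasure profile $X$, write
\[
Y=f(X)=1-U,\qquad \bar Y(s)=\int_s^{s+1}Y=1-\bar U(s),\qquad G=g(\bar Y),\qquad X^+(z)=\int_{z-1}^zG .
\]
This is one DE step at $\eps'$ without a boundary. If $X$ is Lipschitz and $X(-\infty)=0$, Fubini's theorem gives $\int X^+\dd Y=\int G\,\dd\bar Y$, and as in Lemma \ref{lem:shift},
\begin{equation}\label{eq:free}
\int_{\mathbb R}(X-X^+)\,\dd Y=W(X(+\infty)).
\end{equation}

We use the existence theorem for continuum waves of \cite{KRU15} in the following case. {\it Let $f,g$ be continuous and increasing, let $0<x_u<x_\BP$ be the only fixed points of $g\circ f$, and let $W(x_u)>\max\{0,W(x_\BP)\}$. Then there are $v_0\in\mathbb R$ and a nondecreasing $X$ with $X(-\infty)=0$, $X(+\infty)=x_\BP$ and $X^+(z)=X(z-v_0)$.} The last hypothesis is called the strictly positive gap condition there. It holds here because $W$ increases on $(0,x_u)$ and decreases on $(x_u,x_\BP)$.

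Fix such a wave $X$. It is continuously differentiable, and \eqref{eq:free} with Fubini's theorem gives
\begin{equation}\label{eq:exact}
\Delta E=\int\big(X(z)-X(z-v_0)\big)\dd Y(z)=\int\big(\bar Y(s)-\bar Y(s-v_0)\big)\dd G(s).
\end{equation}
In particular $v_0>0$. (The formula of \cite{EM} is the first equality, linearized in $v_0$.)

The largest fixed point at $\eps$ is strictly below $x_\BP$. After finitely many iterations, the solution of \eqref{eq:DE} at $\eps$ therefore lies below a translate of $X$, and it stays below the moving wave. Thus $v\ge v_0$, and it suffices to bound $v_0$ from below. We may assume $v_0\le m^{-2}$, because the right side of \eqref{eq:main} is $O(e^{-m})$. By \eqref{eq:exact}, we need upper bounds on $\bar Y'(s)=U(s)-U(s+1)$. The first one controls the region behind the front.

\begin{lemma}\label{lem:tail}
For all $s$, $\ \bar Y'(s)\le(C/K)\,e^{-K\bar U(s)/5}$.
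\end{lemma}
\begin{IEEEproof}
For $K=1$ this is trivial, so let $K\ge2$. For $k\le K$ we have $\Pi_k\ge\tau(1)\ge1-\eps'$. Hence
\[
g'(1-p)\ge a(1-\eps')\sum_{k=1}^{K-1}(1-p)^{k-1}\gtrsim\frac K{r(1+Kp)},\qquad
W(x)\le f(x)^K\int_0^1\tau\le\frac{e^{-Ku(x)}}{rK}.
\]
Fix $z$ and let $q=q(z)=U(z)-U(z+\frac13)$. Choose $z_1\in[z,z+\frac13]$ with $U(z_1)=U(z)-q/2\ge U(z)/2$. Put $X_*=\min\{X,X(z_1)\}$, and mark the associated functions with a star. On the support of $\dd Y_*$ we have $X_*=X\ge X^+$. So \eqref{eq:free} for $X_*$ gives
\[
W(X(z_1))\ge\int(X^+-X_*^+)\,\dd Y_*=\int\big(g(\bar Y(s))-g(\bar Y_*(s))\big)\bar Y_*'(s)\,\dd s .
\]
The integrand is nonnegative. For $s\in[z-\frac13,z]$, the window $[s,s+1]$ contains $[z,z+\frac23]$, so
\[
\bar Y_*'(s)\ge q/2,\qquad \bar Y(s)-\bar Y_*(s)\ge q/6,\qquad \bar Y_*(s)\ge Y(z-\tfrac13).
\]
As $g$ is convex, $W(X(z_1))\ge q^2g'(Y(z-\frac13))/36$. In terms of $Q=Kq$, the two bounds at the start of the proof now give
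\[
Q(z)^2\le C\big(1+KU(z)+Q(z-\tfrac13)\big)e^{-KU(z)/2}.
\]
The supremum of $Q$ is finite and satisfies $(\sup Q)^2\le C(1+\sup Q)$. Hence $Q\le C$, and the same inequality yields $Q(z)\le Ce^{-KU(z)/5}$. Add this bound at $z=s,s+\frac13,s+\frac23$. At these points $KU(z)\ge KU(s)-C\ge K\bar U(s)-C$, which proves the lemma.
\end{IEEEproof}

The second bound is sharp inside the front.

\begin{lemma}\label{lem:front}
For all $s$, $\ \displaystyle\bar Y'(s)\le\frac{rA}{\mu D}\Big(1-\bar Y(s)^D+\frac Cm\big(1+D\bar U(s)\big)\Big)$.
\end{lemma}
\begin{IEEEproof}
Use $\bar Y'\le C/K$, $b'\le aK$, $v_0\le m^{-2}$ and \eqref{eq:par}:
\[
X'(z)=G(z+v_0)-G(z+v_0-1)\le\frac Cr+A\bar Y(z+v_0)^{D-1}\le A\Big(\bar Y(z)^{D-1}+\frac Cm\Big).
\]
For $z\in[s,s+1]$ we have $\bar U(z)\ge p(z):=\int_z^{s+1}U$. Changing variables from $z$ to $p$,
\[
F(X(s))-F(X(s+1))=\int_s^{s+1}UX'\,\dd z\le A\int_0^{\bar U(s)}\Big((1-p)^{D-1}+\frac Cm\Big)\dd p
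=\frac AD\Big(1-\bar Y(s)^D+\frac{CD\bar U(s)}m\Big).
\]
Since $F(x)=(1-x)u(x)/r$, the left side is at least $(1-X(s))\bar Y'(s)/r$. If $\bar U(s)\ge1/(mD)$, then $1-X(s)=U(s)^a\ge\mu$, and the claim follows. Otherwise the last bracket is $O(1/m)$, and the claim follows from $1-X(s)\ge1-\eps'$.
\end{IEEEproof}

On $[s-v_0,s]$, the function $\bar U$ lies between $\bar U(s)$ and $\bar U(s)+Cv_0/K$, and $v_0/K=O(1/(mD))$. After enlarging $C$, the right sides of both lemmas at $s$ therefore bound $\bar Y'$ on this whole interval. In \eqref{eq:exact}, split $G=b(\bar Y)+A\bar Y^{D-1}$. Apply Lemma \ref{lem:tail} to the first part and Lemma \ref{lem:front} to the second:
\begin{align*}
\frac{\Delta E}{v_0}&\le\frac CK\int_0^1e^{-K(1-y)/5}\,aK\,\dd y+\frac{rA^2}{\mu D}\int_0^1\Big(1-y^D+\frac Cm\big(1+D(1-y)\big)\Big)\dd(y^{D-1})\\
&\le\frac C{rK}+\frac{rA^2}{\mu D}\Big(\frac D{2D-1}+\frac Cm\Big).
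\end{align*}
By \eqref{eq:par}, the first term is of order $m/(rD)$ and the second is of order $m^2/(rD)$. Using \eqref{eq:par}, \eqref{eq:gap} and $r\sigma\sim m$, we conclude that
\[
v\ge v_0\ge(2-o(1))\frac{\mu D\,\delta}{\eps r^2A^2}=\frac{(2-o(1))\,\delta D}{\eps(1-\eps)\,m^2\phi(\sigma)} .
\]
This completes the proof of Theorem \ref{thm:bec}.\hfill$\blacksquare$

\subsection{Unrestricted Degrees}
{\it Proof of Theorem \ref{thm:free}(a).} Let $\mb\ne\Delta_\infty$ be the fixed point, so that $\mb=\vartheta\,\T\mb+(1-\vartheta)\Delta_\infty$. Suppose that $\mx_t(z)\succeq\mb$ for $z\ge\vartheta t$, as is true for $t=0$. Then $\mg_t(s)\succeq\T\mb$ for $s\ge\vartheta t$. If $z\ge\vartheta(t+1)$, such $s$ fill at least a fraction $\vartheta$ of $[z-1,z]$, so $\mx_{t+1}(z)\succeq\mb$. By induction, $v\le\vartheta$.

\medskip
{\it Proof of Theorem \ref{thm:free}(b).} Use \eqref{eq:g} with $\eps'=\eps$, $K=r$, $\theta=1$ and $D=\lceil(1-\vartheta\eps)^{-r}\rceil$, and let $r\to\infty$. Then $\Pi_r\to1$, so $b(1)\to0$ and $A\to\eps$. Also $1-\eps r/\ell=rW(1)=\Pi_r/r-rA/D\to0$, so the rate tends to $1-\eps$.

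By the choice of $D$, $g(f(x))$ tends to $0$ for $x<\vartheta\eps$ and to $\eps$ for $x>\vartheta\eps$. The concavity argument of Section \ref{sec:ens} shows that for large $r$ there are exactly two nonzero fixed points, and that $x_u\to\vartheta\eps$. A fixed channel $\tilde\eps<\vartheta\eps$ then eventually has no nonzero fixed point, since any such point would lie in $(0,x_u)$. A fixed channel $\tilde\eps>\vartheta\eps$ eventually has one, since its DE map tends to $\tilde\eps$ on $(\vartheta\eps,\tilde\eps)$. Hence $\eps_\BP\to\vartheta\eps$, and $\limsup v\le\vartheta$ by (a).

For the reverse inequality fix a small $\eta>0$, and put $x_-=\vartheta\eps-\eta$ and $\nu=\vartheta-\eta-2\eta/\eps$. Suppose that $X_t\le x_-$ on $(-\infty,z_t]$, as is true for $t=1$ with $z_1=0$. For $s\le z_t-\eta$ we have $\bar U_t(s)\ge\eta\,u(x_-)$. Since $Du(x_-)\to\infty$, this gives $G_t(s)\le\eta$ for large $r$, uniformly in $t$. Elsewhere $G_t\le\eps$. Thus
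\[
X_{t+1}(z)\le\eta+\eps(z-z_t+\eta)_+\le x_-\qquad\text{for }z\le z_{t+1}:=z_t+\nu .
\]
For $z\le z_t-j$, the value $X_{t+j}(z)$ is at most the $j$-th iterate of $g\circ f$ started at $x_-<x_u$, and these iterates tend to zero. So $v\ge\nu$ for large $r$. Letting $\eta\to0$ completes the proof.\hfill$\blacksquare$

\subsection{Scope of the Results}
The velocity describes long chains, and our results are asymptotic. In the constructions above, the variable and check curves are nearly matched below the front. Decoding at a given position therefore continues for many iterations after the front has passed, and we make no claim about windowed decoders or finite block lengths. For channels other than the BEC, we do not know whether the order in Theorem \ref{thm:bms} is attained.

\end{document}
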